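# Landing Short: Monotone Uncertainty and the Sharp Price of Decorrelation in Gaussian-Source Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard time samplers train one-step flows on jumps that land short of the data. Yang et al. found that the resulting samples lose variance and decorrelate from multi-step samples, and they showed that even an exact short jump can lose variance. We ask whether an exact jump can also decorrelate while keeping its spread. We answer this direction by direction, for the exact flow from an independent Gaussian source to any data distribution with finite second moments.

First, the covariance of the prediction read off a jump from $r$ to $t$ is nondecreasing in both times, and the flow-matching loss determines its deficit within a factor of two. Second, for jumps from the source, the squared distance to the multi-step sample is at most twice the lost variance. Third, this protection decays near the diagonal of the time triangle. As $\Lambda=t(1-r)/(t-r)\to\infty$, the least fraction of variance that must be lost to reach correlation $\cos\omega$, $0<\omega\le\pi$, is $(4\omega^2+o(1))/\log\Lambda$. The extremal examples use one direction of small variance in high dimension. In them, the exact flow can reverse a coordinate that the noisy state already determines almost perfectly.

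## 1. Introduction

Flow-map models [1, 2] learn jumps of a generative flow between a start time $r$ and an end time $t$. One-step sampling uses the jump from the source at $r=0$ to the data at $t=1$. Yang et al. [3] point out that standard training almost never visits this pair. They report two symptoms: one-step samples have less spread than multi-step samples from the same noise, and the two are poorly correlated, most of all in fine detail.

The jumps that training does visit stop before the data. Each still yields a prediction of a clean sample, obtained by extending it in a straight line to time $1$. Proposition 1 of [3] shows that, for a true jump from the source, this prediction has the correct mean and at most the correct total variance. A sampler that copies such jumps would thus show the first symptom.

Could it also show the second? It is not even evident that a longer jump keeps more variance. The prediction is an average of the denoiser along a deterministic trajectory. Along a stochastic reverse diffusion the denoiser is a martingale, and such questions have easy answers. Along the flow it has the same marginals, but nothing obvious stops it from turning.

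We show that it can turn, and we find the variance that turning costs. All results concern the exact flow with a Gaussian source and data with finite second moments. The upper bounds hold in every dimension and every direction, hence for each pixel and each frequency band.

▷ **Spread.** The covariance of the prediction is monotone on the whole time triangle. Its deficit is between one and two times a weighted average of the irreducible flow-matching loss (Thm. 1).

▷ **Agreement.** For jumps from the source, the paired error is at most twice the lost variance (Thm. 2). This gives a test of whether a sampler could be an average of such jumps. Several results reported in [3] fail it (§4).

▷ **Sharp limit.** For short jumps the best constant grows as $\frac14\log\Lambda$, and we find the entire limiting trade-off between spread and correlation (Thm. 3). On the diagonal, in high dimension, almost full spread is compatible with correlation almost $-1$ (Cor. 1).

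## 2. Related work

**Predictions from short jumps.** The prediction we study is the denoised-image field of pixel MeanFlow [4], which describes it on the diagonal and at $t=1$ and examines the interior by simulation. Its expression as an average of denoisers is the integral formula behind DPM-Solver++ [5]. The variance bound of [3] follows from this formula by Jensen's inequality, much like the transport-cost bound for rectified flow [6]. That bound compares a jump with the data. It does not compare two jumps, limit the loss of variance, or control correlation. For time averages of martingales, monotonicity is classical [7].

**Reconstruction by the flow.** Theis et al. [8] prove that, for smooth densities and vanishing noise, the flow reconstructs with half the total squared error of posterior sampling. They also prove that it is optimal for rotated product distributions. Cor. 1 shows that no such comparison holds direction by direction for general data at a fixed noise level.

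**Tools.** We use the Jacobian equation of the heat-flow map [9], together with the evolution equation for posterior expectations and Bochner's formula. Klartag and Putterman [10] used these to prove spectral monotonicity for log-concave measures. We work in coordinates in which the flow expands for every data distribution, and we test against averages along trajectories. The resulting evolution is a continuous relative of a product of decreasing positive contractions [11]. Rotation caused by noncommuting symmetric velocity gradients appears in [12, 13]. To realize it with isotropic noise we use the standard fact that a nearly Gaussian Hermite chaos has a nearly constant squared gradient [14].

## 3. Analysis

### 3.1 Predictions on the time triangle

Let $x_0\sim\gamma=\mathcal N(0,I_d)$ and $x_1\sim p$ be independent, with $\mathbb E|x_1|^2<\infty$. Put $z_\tau=(1-\tau)x_0+\tau x_1$ and $v(z,\tau)=\mathbb E[x_1-x_0\mid z_\tau=z]$. Let $\Phi_{r\to t}$ be the flow of $v$, and let $(Z_\tau)$ be its random trajectory, with $Z_\tau$ distributed as $z_\tau$. The endpoint $Z_1\sim p$ is the ideal multi-step sample. An affine change of variables extends the results to any nondegenerate Gaussian source.

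The *prediction* of the jump from $r$ to $t$ is

$$F_{r,t}=Z_r+(1-r)\,\frac{Z_t-Z_r}{t-r}.$$

On the diagonal, $F_{r,r}$ is the denoiser $\mathbb E[x_1\mid z_r]$ evaluated at $Z_r$. On the landing edge $t=1$ it is $Z_1$. On the launch edge $r=0$ it is the map $F_t$ of [3]. Its mean is always $\mathbb Ex_1$.

**Definition 1.** For a direction $\mathbf e$, the *lost variance* and the *paired error* are

$$\Delta=\operatorname{Var}(\mathbf e\cdot x_1)-\operatorname{Var}(\mathbf e\cdot F_{r,t}),\qquad P=\mathbb E\big(\mathbf e\cdot(F_{r,t}-Z_1)\big)^2 .$$

As in [3], the *spread* $s$ is the ratio of the standard deviations of $\mathbf e\cdot F_{r,t}$ and $\mathbf e\cdot Z_1$, and $\rho$ is their correlation. In units of $\operatorname{Var}(\mathbf e\cdot x_1)$, we have $\Delta=1-s^2$ and $P=s^2-2\rho s+1$.

Proofs are in the supplementary material below.

### 3.2 Spread

**Theorem 1 (Uncertainty is monotone).**

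*(i) If two pairs of the triangle satisfy $r\le r'$ and $t\le t'$, then $\operatorname{Cov}F_{r,t}\preceq\operatorname{Cov}F_{r',t'}$.*

*(ii) For $0\le r<t<1$, let*

$$\mathcal A_{r,t}=\frac{(1-r)(1-t)}{t-r}\int_r^t\mathbb E\operatorname{Cov}(x_1-x_0\mid z_\tau)\,d\tau .$$

*Then $\mathcal A_{r,t}\preceq\operatorname{Cov}x_1-\operatorname{Cov}F_{r,t}\preceq2\mathcal A_{r,t}$. Both constants are optimal, already for $d=1$ and $r=0$.*

No pixel and no band loses variance when a jump starts or lands later. The integrand in (ii) is the error covariance of the optimal flow-matching model. The variance lost by landing short can therefore be read off the diagonal, within a factor of two, without integrating a trajectory.

### 3.3 Agreement

For $0\le r<t<1$, let $K(r,t)$ be the smallest constant such that $P\le K(r,t)\Delta$ for all dimensions, data distributions and directions. Put

$$\Lambda=\frac{t(1-r)}{t-r}.$$

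This number is $1$ on the launch edge and diverges at interior points of the diagonal.

**Theorem 2 (Decorrelation costs variance).**

$$1\le K(r,t)\le\min\Big\{1+\Lambda,\ \big(4+\tfrac12\sqrt{\log\Lambda}\big)^2\Big\}.$$

*In particular, every jump from the source has $P\le2\Delta$, that is, $\rho s\ge(3s^2-1)/2$.*

A jump from the source that keeps most of its spread in some direction must follow the multi-step sample in that direction, whatever happens in the others. We do not determine where $K(0,t)$ lies in $[1,2]$.

### 3.4 The sharp price near the diagonal

The logarithm in Thm. 2 is necessary, with the same leading constant.

**Theorem 3 (Price of a rotation).** *Fix $\omega\in(0,\pi]$ and a sequence of pairs $r<t<1$ with $\Lambda\to\infty$. For each pair choose a dimension, a data distribution and a direction.*

*(i) If $\rho\to\cos\omega$, then $\liminf\,(1-s^2)\log\Lambda\ge4\omega^2$.*

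*(ii) There is a choice, with smooth positive data densities, for which $\rho\to\cos\omega$ and $(1-s^2)\log\Lambda\to4\omega^2$.*

*Moreover, $K(r,t)=(\frac14+o(1))\log\Lambda$.*

**Corollary 1 (Reversal).** *For every $r\in(0,1)$ and $\eta>0$ there are a dimension, a data distribution and a direction such that*

$$\mathbb E\operatorname{Var}(\mathbf e\cdot x_1\mid z_r)\le\eta\operatorname{Var}(\mathbf e\cdot x_1),\qquad \operatorname{Corr}\big(\mathbf e\cdot x_1,\ \mathbf e\cdot\Phi_{r\to1}(z_r)\big)\le-1+\eta .$$

Here a posterior sample recovers the coordinate with correlation at least $1-\eta$. The exact flow, started from the same state, returns nearly its negative.

In the examples, the coordinate has small variance and is encoded in polynomial statistics of many other coordinates. A statistic of degree $k$ is resolved at a rate proportional to $k$. Each dyadic range of degrees turns the denoiser by a small angle at a cost quadratic in that angle, and there are about $\log\Lambda$ such ranges. The lower bounds concern this single direction. We claim none for the error summed over all directions.

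## 4. A test for one-step samplers

Yang et al. consider the possibility that an unbridged one-step map takes its value from an average of true jumps from the source. Thm. 2 makes this testable.

**Corollary 2.** *Every average $\int F_{0,t}\,\nu(dt)$, with $\nu$ a probability measure on $(0,1]$, satisfies $\rho s\ge(3s^2-1)/2$. This remains true when variances and covariances are summed over a set of directions and averaged over a conditioning variable.*

The table applies this bound to the means in Table 1 of [3], with $s^2=V_1/V_{64}$. None of these models has corner supervision.

| Model | $s^2$ | least admissible $\rho$ | reported $\rho$ |
|---|---|---|---|
| MeanFlow | 0.79 | 0.77 | 0.58 |
| iMF | 0.83 | 0.82 | 0.53 |
| LSD | 0.93 | 0.93 | 0.70 |
| MeanFlow ($p=0.5$) | 0.66 | 0.60 | 0.69 |

The first three rows violate the bound. The comparison is only indicative: it uses means over seeds, assumes a Gaussian source, and treats the 64-step sampler as an exact flow. Under these assumptions, no data distribution makes those three samplers averages of true jumps from the source.

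## 5. Conclusion

With a Gaussian source, landing short loses variance monotonically and by an amount that the flow-matching loss predicts. For jumps from the source, this loss also limits decorrelation in every direction. For short jumps the limit weakens by a factor asymptotic to $\frac14\log\Lambda$, and on the diagonal it disappears.

## Supplementary material

### S1. Preliminaries

**Trajectories.** Put $\lambda=\tau/(1-\tau)$, $Y_\lambda=Z_\tau/(1-\tau)$ and $D_\lambda(y)=\mathbb E[x_1\mid x_0+\lambda x_1=y]$. The flow becomes

$$\frac{dY_\lambda}{d\lambda}=D_\lambda(Y_\lambda).$$

For $\lambda>0$ this field is smooth. Two uses of Jensen's inequality give

$$e^{|y-\lambda D_\lambda(y)|^2/2}\le\Big(\int e^{-|y-\lambda x|^2/2}p(dx)\Big)^{-1}\le e^{\int|y-\lambda x|^2p(dx)/2},$$

so it has linear growth. Trajectories therefore exist on $(0,\infty)$. By the continuity equation, they carry the laws of $x_0+\lambda x_1$ to one another.

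Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random variables. Both $D_\lambda(Y_\lambda)$ and $Y_\lambda-\lambda D_\lambda(Y_\lambda)$ are distributed as conditional expectations, so their norms are at most $\|x_1\|$ and $\sqrt d$. The endpoints thus exist in $L^2$, with

$$\|Y_\lambda-Z_0\|\le\lambda\|x_1\|,\qquad\|Y_\lambda/\lambda-Z_1\|\le\sqrt d/\lambda.\tag{S1}$$

Also $D_\lambda(Y_\lambda)\to Z_1$ in $L^2$ as $\lambda\to\infty$.

Fix $\mathbf e$ and put

$$M_\lambda=\mathbf e\cdot D_\lambda(Y_\lambda),\qquad M_\infty=\mathbf e\cdot Z_1,\qquad c(\lambda)=\|M_\lambda\|^2,\qquad\delta(\lambda)=c(\infty)-c(\lambda).$$

Then $\delta(\lambda)$ is the minimum mean-square error for estimating $\mathbf e\cdot x_1$ from $x_0+\lambda x_1$, and it is nonincreasing.

Let $a=r/(1-r)$ and $b=t/(1-t)$, and let a bar denote the uniform average over $\lambda\in[a,b]$. Direct substitution, using $x_1-x_0=(x_1-z_\tau)/(1-\tau)$, gives

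$$F:=\mathbf e\cdot F_{r,t}=\frac{\mathbf e\cdot(Y_b-Y_a)}{b-a}=\overline M,\qquad\Lambda=\frac b{b-a},\qquad\mathbf e^\top\mathcal A_{r,t}\mathbf e=\bar\delta .$$

By Jensen's inequality,

$$\|F\|^2\le\bar c,\qquad\text{so}\qquad\Delta=c(\infty)-\|F\|^2\ge\bar\delta.\tag{S2}$$

**Reduction to bounded data.** Let $p^n$ be $p$ conditioned on the ball of radius $n$. Its denoisers converge to $D$ locally uniformly on $(0,\infty)\times\mathbb R^d$. Couple the trajectories so that they agree at $\lambda=1$ with probability tending to one. Continuous dependence for ODEs gives $Y^n_\lambda\to Y_\lambda$ and $M^n_\lambda\to M_\lambda$ in probability.

Eventually $p^n\le2p$, so the squares are uniformly integrable and the convergence holds in $L^2$. By (S1) it extends to the endpoints. Hence $F$, $P$, $\Delta$ and $\bar\delta$ converge. In the rest of §S1 and in §§S2–S3 we may assume that $p$ has bounded support.

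**Calculus along the flow.** On compact intervals of $\lambda\in[0,\infty)$, the denoiser and all its spatial derivatives are now bounded. The flow maps and their inverses have bounded derivatives of every positive order. Call a random variable *regular* if it equals $f(Y_\lambda)$ with $f$ and all its derivatives bounded. This property does not depend on $\lambda$.

At time $\lambda$ we view a regular variable as a function of $Y_\lambda$ and set

$$\mathcal E_\lambda(f,g)=\mathbb E[\nabla f\cdot\nabla g],\qquad H=-\mathcal L-\lambda D_\lambda\cdot\nabla,\qquad\mathcal L=\nabla\cdot\nabla-y\cdot\nabla .$$

Write $\mathcal E(f)=\mathcal E(f,f)$. The score of $Y_\lambda$ is $\lambda D_\lambda-y$, so $\mathcal E(f,g)=\langle f,Hg\rangle$.

In §§S1–S3, a dot is the derivative along trajectories in $\ell=\log\lambda$, so $\dot f=\partial_\ell f+\lambda D\cdot\nabla f$. For the families used below, $\dot f$ and its spatial derivatives grow at most linearly in $y$. Since $Y_\lambda$ has Gaussian tails, differentiation under the expectation and integration by parts are justified.

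**Lemma S1.** *We have $\dot M=HM$. For a family $f$ as above,*

$$\frac d{d\ell}\mathcal E(f)=2\mathcal E(f,\dot f)-2\mathcal B(f),\qquad\text{where}\quad\mathcal B(f)\ge\max\{0,\ \mathcal E(f)-\|Hf\|^2\}.$$

*Proof.* The function $I_g(y)=\int g(x)e^{\lambda x\cdot y-\lambda^2|x|^2/2}p(dx)$ satisfies $\partial_\ell I_g=-\mathcal LI_g$. Also $M=I_{\mathbf e\cdot x}/I_1$ and $\nabla\log I_1=\lambda D$. Hence $\partial_\ell M=-\mathcal LM-2\lambda D\cdot\nabla M$, which is the first claim.

Let $A=\lambda\nabla D=\lambda^2\operatorname{Cov}(x_1\mid y)\succeq0$. Along a trajectory, $\frac d{d\ell}\nabla f=\nabla\dot f-A\nabla f$. This gives the identity with $\mathcal B(f)=\mathbb E[\nabla f^\top A\nabla f]\ge0$. The negative log-density of $Y_\lambda$ has Hessian $I-A$, so the integrated Bochner formula [15] reads

$$\|Hf\|^2=\mathbb E|\nabla^2f|_{\rm HS}^2+\mathcal E(f)-\mathcal B(f).$$

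This gives the other lower bound. ∎

### S2. Three estimates along the flow

The first estimate compares the denoiser with its past.

**Lemma S2.** *For $0\le a<b<\infty$, we have $\langle F,M_b\rangle\ge\bar c+\mathcal E_b(F)/(2\Lambda)$. Consequently,*

$$\|F-M_b\|^2+\mathcal E_b(F)/\Lambda\le\bar\delta-\delta(b).\tag{S3}$$

*Proof.* Let $N_\lambda=\int_a^\lambda M_\mu\,d\mu$. Lemma S1 gives $\frac d{d\lambda}\mathcal E(N)\le2\mathcal E(N,M)$. Therefore

$$\frac d{d\lambda}\langle N,M\rangle=c+\frac{\mathcal E(N,M)}\lambda\ge c+\frac1{2\lambda}\frac d{d\lambda}\mathcal E(N)\ge c+\frac d{d\lambda}\frac{\mathcal E(N)}{2\lambda}.$$

Integrate over $[a,b]$ and divide by $b-a$. The lower boundary term vanishes even when $a=0$, since then $\mathcal E(N)=O(\lambda^2)$. For (S3), expand the square and use (S2). ∎

The second estimate controls the entire future of the trajectory.

**Lemma S3.** *For regular $f$ and all $\lambda,k>0$,*

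$$\|f-M_\infty\|^2\le\|f-M_\lambda\|^2+k\,\mathcal E_\lambda(f)+(1+1/k)\,\delta(\lambda).$$

*Proof.* Put $R=M_\infty-M$. Since

$$\|f-M_\infty\|^2=\|f-M\|^2+\delta-2\langle f,R\rangle,$$

it suffices to prove

$$J:=2\langle f,R\rangle-\mathcal E(f)\le\delta\tag{S4}$$

for every regular $f$, and to apply this to $-kf$.

Starting from $f$ at the given time $\ell_0$, solve $\dot f=-Hf+f-M$. In the variable $y$ this is $\partial_\ell f=\mathcal Lf+f-M$, with solution

$$f_\ell=e^{(\ell-\ell_0)(1+\mathcal L)}f-\int_{\ell_0}^\ell e^{(\ell-\ell')(1+\mathcal L)}M_{e^{\ell'}}\,d\ell'.$$

By Mehler's formula for the Ornstein–Uhlenbeck semigroup, $f_\ell$ is regular and $\sup|f_\ell|=O(e^\ell)$.

Lemma S1, with $2\mathcal B\ge\mathcal B$, gives

$$\dot J\ge2\langle\dot f,R-Hf\rangle-2\langle Hf,M\rangle+\langle f,Hf\rangle-\|Hf\|^2 .$$

Substitute the equation for $\dot f$ and use $\delta=\|R\|^2+2\langle R,M\rangle$. The terms combine to

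$$\dot J-J+\delta\ge\|R-Hf\|^2\ge0 .$$

Thus $\frac d{d\ell}(e^{-\ell}J)\ge-e^{-\ell}\delta$. Also $e^{-\ell}J\le2e^{-\ell}\|f_\ell\|\,\|R\|\to0$ as $\ell\to\infty$. Hence $J(\ell_0)\le\int_{\ell_0}^\infty e^{\ell_0-\ell}\delta\,d\ell$. Since $\delta$ is nonincreasing, (S4) follows. ∎

The third estimate uses an average with an inverse square-root weight. This weight produces the sharp constant.

**Lemma S4.** *For $0<\alpha<b$ there is a curve in $L^2$ of length at most*

$$\tfrac12\sqrt{\delta(\alpha)\log\tfrac b{b-\alpha}}$$

*that starts within $\sqrt{\delta(\alpha)}$ of $M_b$ and ends within $\frac32\sqrt{\delta(\alpha)}$ of $M_\infty$. Each of its points is within $\sqrt{\delta(\alpha)}$ of some $M_\lambda$ with $\lambda\ge\alpha$.*

*Proof.* For $h=\log(\lambda/\alpha)\ge0$, define

$$G_h=\frac1{\sqrt h}\int_0^h\frac{M_{\alpha e^{h'}}}{2\sqrt{h'}}\,dh'=\int_0^1M_{\alpha\exp(hw^2)}\,dw .$$

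Then $G_0=M_\alpha$ and $M=G+2h\dot G$. Lemma S1, applied to $\sqrt h\,G$, gives

$$\frac d{dh}\big[h\,\mathcal E(G)\big]\le\mathcal E(G,M)=\langle G,\dot M\rangle .$$

On the other hand,

$$\frac d{dh}\|M-G\|^2=\dot c-2\langle G,\dot M\rangle-4h\|\dot G\|^2 .$$

Add twice the first relation to the second and integrate:

$$\|M_\lambda-G_h\|^2+2h\,\mathcal E_\lambda(G_h)+4\int_0^hh'\|\dot G_{h'}\|^2dh'\le\delta(\alpha)-\delta(\lambda).\tag{S5}$$

Take the curve $G_h$ between $h_0=\log(b/\alpha)$ and $h_1=\max\{h_0,1\}$. By Cauchy–Schwarz and (S5), its length is at most $\frac12\sqrt{\delta(\alpha)\log(h_1/h_0)}$. Since $h_0\ge(b-\alpha)/b$, we have $h_1/h_0\le b/(b-\alpha)$.

The distances to $M_b$ and $M_\lambda$ are bounded by (S5). Lemma S3 with $k=2h_1$, together with (S5), gives $\|G_{h_1}-M_\infty\|^2\le\frac32\delta(\alpha)$. ∎

### S3. Proofs of the general bounds

**Proof of Theorem 1.** (i) We have $\partial_bF=(M_b-F)/(b-a)$. Lemma S2 and (S2) give $\langle F,M_b\rangle\ge\|F\|^2$. So $\|F\|$ is nondecreasing in $b$, from $\|M_a\|$ to $\|M_\infty\|$. Next, $\partial_aF=(F-M_a)/(b-a)$, and

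$$\langle F,F-M_a\rangle\ge\|F\|\big(\|F\|-\|M_a\|\big)\ge0 .$$

So $\|F\|$ is nondecreasing in $a$ too. The mean is constant and $\mathbf e$ is arbitrary, which proves (i).

(ii) The lower bound is (S2). With $N_b=(b-a)F$, Lemma S2 gives $\frac d{db}\|N_b\|^2\ge2\int_a^bc$. Hence $\|N_b\|^2\ge2\int_a^b(b-\lambda)c(\lambda)\,d\lambda$, and

$$\Delta\le\frac2{(b-a)^2}\int_a^b(b-\lambda)\,\delta(\lambda)\,d\lambda\le2\bar\delta .$$

For centered Gaussian data with variance tending to zero, $c(b)/c(\infty)\to0$. So $\Delta/\bar\delta\to1$.

For the constant $2$ we use the all-or-nothing behavior of a sparse prior [16]. Let $a=0$ and $0<\lambda_0<b$. Let $x_1$ equal $m=\sqrt{2\log(1/\epsilon)}/\lambda_0$ with probability $\epsilon$, and $0$ otherwise. Then $c(\lambda)/c(\infty)$ is the expected posterior probability of $m$ given $x_1=m$. The corresponding log-odds are $\log\frac\epsilon{1-\epsilon}+\lambda^2m^2/2+\lambda mx_0$. As $\epsilon\to0$, the ratio therefore tends to $0$ for $\lambda<\lambda_0$ and to $1$ for $\lambda>\lambda_0$.

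It follows that $\bar\delta/c(\infty)\to\lambda_0/b$. Since $\|F\|\le\overline{\sqrt c}$, we also have $\liminf\Delta/c(\infty)\ge1-(1-\lambda_0/b)^2$. Thus $\liminf\Delta/\bar\delta\ge2-\lambda_0/b$. Let $\lambda_0\to0$. ∎

**Proof of Theorem 2.** The Gaussian example above has $P/\Delta\to1$, so $K\ge1$. Lemma S3 with $k=1/\Lambda$, followed by (S3) and (S2), gives

$$P\le\bar\delta+\Lambda\,\delta(b)\le(1+\Lambda)\Delta .$$

For every $\alpha\in(a,b)$, Lemma S4 gives

$$\|M_b-M_\infty\|\le\Big(\tfrac52+\tfrac12\sqrt{\log\tfrac b{b-\alpha}}\Big)\sqrt{\delta(\alpha)}.$$

Average over $\alpha$ and use Cauchy–Schwarz, noting that the logarithm has average $1+\log\Lambda$. Adding $\|F-M_b\|\le\sqrt{\bar\delta}$ yields

$$\sqrt P\le\big(\tfrac72+\tfrac12\sqrt{1+\log\Lambda}\big)\sqrt{\bar\delta}\le\big(4+\tfrac12\sqrt{\log\Lambda}\big)\sqrt\Delta .\qquad∎$$

**Proof of Corollary 2.** The bound $P\le2\Delta$ says that $\|F-M_\infty\|^2+2\|F\|^2\le2\|M_\infty\|^2$, which also holds at $t=1$. The left side is convex in $F$, so the bound passes to averages. It is linear in the variances and the covariance, so it can be summed over directions and averaged over conditions. ∎

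**Proof of Theorem 3(i).** Center the data and scale $\mathbf e$ so that $\|M_\infty\|=1$. Passing to a subsequence, we may assume that $\Delta\log\Lambda$ is bounded. Choose $\alpha$ with $b-\alpha=(b-a)/\log\Lambda$. Since $\delta$ is nonincreasing,

$$\delta(\alpha)\le\frac{\bar\delta}{1-1/\log\Lambda}\le(1+o(1))\Delta\to0 .$$

The curve of Lemma S4 then stays outside the ball of radius $1-o(1)$. By (S3), its endpoints are within $o(1)$ of $F$ and $M_\infty$, whose angle tends to $\omega$. Radial projection onto the unit sphere shows that its length is at least $\omega-o(1)$. Its length is also at most $\frac12\sqrt{(1+o(1))\Delta\log(\Lambda\log\Lambda)}$. Comparing the two proves the claim. ∎

### S4. The extremal distributions

We now use Ornstein–Uhlenbeck time $\theta$, defined by $e^{2\theta}=1+\lambda^{-2}$. A prime denotes $d/d\theta$, and $M(\theta)$, $\delta(\theta)$ denote the earlier quantities at this time. In particular $M(0)=\mathbf e\cdot Z_1$.

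The state $U_\theta=Y_\lambda/\sqrt{1+\lambda^2}$ has law $p_\theta$, the evolution of $p$ under the diffusion with generator $\mathcal L$. It satisfies

$$U_0=Z_1,\qquad U'_\theta=-\nabla\log(p_\theta/\gamma)(U_\theta).$$

The next lemma shows that this flow can imitate a planar Gaussian flow with a matrix-valued noise schedule.

**Lemma S5 (Simulation).** *Let $S_0$ be a positive definite $2\times2$ matrix, let $\beta_1,\beta_2,\dots$ span $\mathbb R^2$, and suppose that*

$$S(\theta)=S_0+\sum_{k\ge1}(e^{2k\theta}-1)\beta_k\beta_k^\top$$

*converges in $C^1([0,\theta_1])$. For every $\eta>0$ there are a dimension, a smooth positive data density with finite second moments, a direction with $|\mathbb E\,\mathbf e\cdot x_1|\le\eta$, and a random solution $W=(W_1,W_2)$ of*

$$W'=\tfrac12S'S^{-1}W,\qquad\mathbb E\,W(0)W(0)^\top=S_0,\tag{S6}$$

*defined on the same space as the trajectory, such that for all $\theta\in[0,\theta_1]$,*

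$$\delta(\theta)+\|M(\theta)-W_1(\theta)\|^2\le S_{11}(\theta)-S_{11}(0)+\eta .\tag{S7}$$

*Proof.* Solutions of (S6) depend continuously on $S\in C^1$. We may therefore truncate the series at some $m$ for which $B=(\beta_1,\dots,\beta_m)$ has rank two. Each step below is carried out with the choices of the previous steps fixed.

*Step 1: a Gaussian flow with unequal rates.* Put $k_0=1$, $k_j=j$ for $1\le j\le m$, and $\Omega(\theta)=\operatorname{diag}(e^{2k_j\theta}-1)_{j=0}^m$. A subscript $+$ restricts to the coordinates $1,\dots,m$. Choose $\Sigma_*\succ0$ with $B\Sigma_*B^\top=S_0$, and let $\Pi$ be the orthogonal projector onto $\ker B$.

For small $\sigma>0$, let $\Sigma\succ0$ be the covariance of $(X_0,X_+)$, where

$$X_+\sim\mathcal N(0,\Sigma_*+\sigma^{-1}\Pi),\qquad X_0=\sigma\big((BX_+)_1+\sigma\xi\big),\tag{S8}$$

and $\xi$ is an independent standard normal. Consider

$$X'=\tfrac12\Omega'(\Sigma+\Omega)^{-1}X .\tag{S9}$$

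A solution with initial second moment $\Sigma$ has second moment $\Sigma+\Omega(\theta)$. We claim that, as $\sigma\to0$, the process $BX_+$ solves (S6) up to an error whose $L^2$ norm has vanishing time integral. This error is linear in $X$, so we may compute its norm as if $X$ were centered Gaussian.

Let $C=\Sigma_*+\sigma^{-1}\Pi+\Omega_+$, so that $BCB^\top=S$. Given $X_+$, the variable $X_0$ has variance at least $e^{2\theta}-1$. Its conditional mean is $\sigma g\cdot X_+$, where $g=C^{-1}\Sigma_*B^\top(1,0)^\top$ is bounded uniformly in $\sigma$. Factoring the Gaussian density gives

$$\big\|\big((\Sigma+\Omega)^{-1}X\big)_+-C^{-1}X_+\big\|=O(\sigma/\sqrt\theta).$$

The vector $C^{-1}X_+-B^\top S^{-1}BX_+$ has covariance $C^{-1}-B^\top S^{-1}B$. This tends to zero uniformly in $\theta$, by block inversion along $\ker B$ and its orthogonal complement. Since $B\Omega_+'B^\top=S'$, the claim follows. By Grönwall's inequality, $BX_+$ is uniformly close in $L^2$ to a solution of (S6).

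*Step 2: a bounded density.* In this step $\gamma$ is the standard Gaussian on $\mathbb R^{m+1}$. Let $Q_\theta$ be the semigroup generated by $\sum_jk_j(\partial_j^2-x_j\partial_j)$, and let $\nu_\theta$ be the evolution of $\nu_0=\mathcal N(0,\Sigma)$ under it.

Choose a smooth, even, positive function $\varphi$, constant outside a compact set, such that $\varphi\gamma$ is a probability measure, its second moment is close to $\Sigma$, and $\mathrm{KL}(\varphi\gamma\,\|\,\nu_0)$ is small. Any accuracy can be reached by cutting off $\nu_0/\gamma$ smoothly, adding a small constant and normalizing.

The functions $\varphi_\theta=Q_\theta\varphi$ are bounded above and away from zero, and their spatial derivatives are bounded. The entropy dissipation identity gives

$$\int_0^{\theta_1}\sum_jk_j\int\Big|\partial_j\log\frac{\varphi_\theta\gamma}{\nu_\theta}\Big|^2\varphi_\theta\,d\gamma\,d\theta\le\mathrm{KL}(\varphi\gamma\,\|\,\nu_0).\tag{S10}$$

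*Step 3: unequal rates from isotropic noise.* Let $d=(m+1)n$, with coordinates $x_{ji}$, and let $\mathsf h_k$ be the orthonormal Hermite polynomials. Define

$$T_j(x)=n^{-1/2}\sum_{i=1}^n\mathsf h_{k_j}(x_{ji}),\qquad\Gamma_j=|\nabla T_j|^2 .$$

Then $\mathcal LT_j=-k_jT_j$, and the gradients of different $T_j$ are orthogonal. Under $\gamma$, as $n\to\infty$, the vector $T$ converges to a standard Gaussian in law and in all moments, and $\Gamma_j\to k_j$ in $L^4$.

Take $p\propto\varphi(T)\gamma$. The normalizing constant tends to one. Then $p_\theta\propto\psi_\theta\gamma$ with $\psi_\theta=e^{\theta\mathcal L}[\varphi(T)]$, which lies between $\inf\varphi$ and $\sup\varphi$. By the chain rule, $\zeta_\theta=\psi_\theta-\varphi_\theta(T)$ solves

$$\partial_\theta\zeta=\mathcal L\zeta+\sum_j(\Gamma_j-k_j)\,\partial_j^2\varphi_\theta(T),\qquad\zeta_0=0 .$$

The forcing tends to zero in $L^4(\gamma)$. The semigroup contracts $L^4$, and Mehler's formula gives the dimension-free bound $|\nabla e^{\theta\mathcal L}f|^2\le e^{\theta\mathcal L}(f^2)/(2\theta)$. By Duhamel's formula, $\zeta$ and $|\nabla\zeta|$ tend to zero in $L^4(\gamma)$, uniformly on $[0,\theta_1]$. In particular, $T(U_\theta)$ converges to $\varphi_\theta\gamma$ in law and in all moments.

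Since $p_\theta/\gamma$ is bounded uniformly in $n$, along the flow we have, uniformly in $\theta$,

$$\frac d{d\theta}T_j(U_\theta)=-\frac{\Gamma_j\,\partial_j\varphi_\theta(T)+\nabla T_j\cdot\nabla\zeta}{\psi_\theta}=-k_j\,\partial_j\log\varphi_\theta(T)+o_{L^2}(1).$$

Now replace $\varphi_\theta$ by $\nu_\theta/\gamma$ on the right. The resulting error is a continuous function of $T$ with linear growth. By dominated convergence and (S10), its integrated squared norm has limit at most $m\,\mathrm{KL}(\varphi\gamma\,\|\,\nu_0)$, which is as small as we wish.

After this replacement, the equation for $X_j(\theta)=e^{k_j\theta}T_j(U_\theta)$ is exactly (S9). The second moment of $X(0)$ is close to $\Sigma$. Grönwall's inequality and Step 1 therefore make $BX_+$ uniformly close in $L^2$ to a solution of (S6). The initial second moment is made exact by applying a matrix close to the identity.

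*Step 4: the direction.* Because $k_0=1$, the function $T_0$ is linear. Define $\mathbf e$ by $\mathbf e\cdot x=T_0(x)/\sigma$. Its mean under $p$ tends to zero, since $\varphi$ is even. By (S8) and the convergence of second moments, $\mathbf e\cdot x_1$ is within $2\sigma$ of $(BT_+(x_1))_1$ in $L^2$.

Let $O_\theta$ be the diffusion with generator $\mathcal L$ started at $x_1$. The processes $e^{k_j\theta}T_j(O_\theta)$ are orthogonal martingales. Their expected quadratic variations are

$$2\int_0^\theta e^{2k_j\theta'}\,\mathbb E\,\Gamma_j(O_{\theta'})\,d\theta'\longrightarrow e^{2k_j\theta}-1,$$

uniformly in $\theta$. So the estimator $\sum_{j\ge1}B_{1j}e^{k_j\theta}T_j(O_\theta)$ of $\mathbf e\cdot x_1$ has mean-square error at most

$$(B\Omega_+B^\top)_{11}+O(\sigma)+o(1)=S_{11}(\theta)-S_{11}(0)+O(\sigma)+o(1).$$

By Pythagoras, this error equals $\delta(\theta)$ plus the squared distance from the estimator to the posterior mean. Since $O_\theta$ and $U_\theta$ have the same law, that distance is $\|M(\theta)-(BX_+(\theta))_1\|$. Choosing $\sigma$, then $\varphi$, then $n$ proves (S7). ∎

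**Proof of Theorem 3(ii).** Rescaling the data multiplies $a$ and $b$ by a common factor. We may thus take $a=1$ and $b=\Lambda/(\Lambda-1)$. Put $\theta_1=\frac12\log2$ and

$$q=\tfrac12\big(1-\tfrac1\Lambda\big)e^{2\theta},\qquad L=\log\frac1{1-q},\qquad\epsilon=\frac{2\omega}{\log\Lambda}.$$

For $\Lambda\ge2$ we have $q(0)\in[\frac14,\frac12]$. On the window $\lambda\in[a,b]$ we have $1/\Lambda\le1-q\le2/\Lambda$, so there $L=\log\Lambda+O(1)$.

Apply Lemma S5, with $\eta=1/\Lambda$, to

$$S=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\sum_{k\ge1}\frac{q^k}k\begin{pmatrix}\epsilon\\k\end{pmatrix}\begin{pmatrix}\epsilon&k\end{pmatrix}=\begin{pmatrix}1+\epsilon^2L&\epsilon qe^L\\ \epsilon qe^L&qe^{2L}\end{pmatrix}.$$

This has the required form, with $\beta_k=\sqrt{q(0)^k/k}\,(\epsilon,k)^\top$.

The variables $W_1(\theta)$ and $W_2(\theta)$ stay in a fixed plane of $L^2$ and have Gram matrix $S(\theta)$. So $\|W_1\|^2=S_{11}=1+O(1/\log\Lambda)$. By (S6), the angle $\vartheta$ of $W_1$ in this plane satisfies

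$$\vartheta'=\frac{S_{11}S_{12}'-S_{12}S_{11}'}{2S_{11}\sqrt{\det S}},\qquad\text{that is,}\qquad\frac{d\vartheta}{dL}=\frac{\epsilon\sqrt{S_{11}-\epsilon^2q}}{2S_{11}\sqrt q}.$$

Since $q^{-1/2}=1+O(e^{-L})$, the angle accumulated between $\theta=0$ and any point of the window is $\frac\epsilon2\log\Lambda+o(1)=\omega+o(1)$.

The right side of (S7) is at most $4\omega^2/\log\Lambda+1/\Lambda$, which tends to zero. Hence there are orthonormal variables $\xi_1,\xi_2$ such that, in $L^2$ and uniformly for $\lambda\in[a,b]$,

$$M_\infty=\xi_1+o(1),\qquad M_\lambda=\xi_1\cos\omega+\xi_2\sin\omega+o(1).\tag{S11}$$

The common mean of these variables tends to zero. Averaging over the window gives $\operatorname{Var}(\mathbf e\cdot x_1)\to1$ and $\rho\to\cos\omega$.

By Thm. 1(i) and (S7), $\Delta$ is at most the value of $\delta$ at $\lambda=a$, and so at most $4\omega^2/\log\Lambda+1/\Lambda$. Together with part (i), this gives $(1-s^2)\log\Lambda\to4\omega^2$.

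Finally, $P\to2-2\cos\omega$ in these examples. Therefore

$$\liminf\frac{K(r,t)}{\log\Lambda}\ge\frac{2-2\cos\omega}{4\omega^2}.$$

Letting $\omega\to0$ gives $\frac14$, and Thm. 2 gives the matching upper bound. ∎

**Proof of Corollary 1.** Fix $r$, let $t\downarrow r$, and take $\omega=\pi$ above. The posterior variance at time $r$ tends to zero by (S7), while $\operatorname{Var}(\mathbf e\cdot x_1)\to1$. Conditioning on $z_r$ shows that the covariance of $\mathbf e\cdot x_1$ and $\mathbf e\cdot\Phi_{r\to1}(z_r)$ equals $\operatorname{Cov}(M_a,M_\infty)$. This tends to $-1$ by (S11). ∎

## References

[1] Z. Geng, M. Deng, X. Bai, J. Z. Kolter, K. He. Mean flows for one-step generative modeling. NeurIPS, 2025.

[2] N. M. Boffi, M. S. Albergo, E. Vanden-Eijnden. Flow map matching with stochastic interpolants: a mathematical framework for consistency models. arXiv:2406.07507.

[3] L. Yang, S. Li, H. Liu, Z. Bu, J. Zhu, A. Yilmaz. Isthmus: bridging supervision islands restores uncertainty and stability in one-step flows. arXiv:2611.23616.

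[4] Y. Lu et al. One-step latent-free image generation with pixel mean flows. arXiv:2601.22158.

[5] C. Lu et al. DPM-Solver++: fast solver for guided sampling of diffusion probabilistic models. arXiv:2211.01095.

[6] X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR, 2023.

[7] F. Hirsch, C. Profeta, B. Roynette, M. Yor. *Peacocks and Associated Martingales, with Explicit Constructions.* Springer, 2011.

[8] L. Theis, T. Salimans, M. D. Hoffman, F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889.

[9] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

[10] B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

[11] H. Ando, Y. Miyamoto, N. Ozawa. Proof of the Paszkiewicz conjecture about a product of positive contractions. Preprint, 2024.

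[12] H. Lavenant, F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.

[13] M. Abdelgalil, T. T. Georgiou. The holonomy of optimal mass transport: the Gaussian-linear case. Preprint, 2024.

[14] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.

[15] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[16] G. Reeves, J. Xu, I. Zadik. All-or-nothing phenomena: from single-letter to high dimensions. CAMSAP, 2019.
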